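# Characterization of the Fisher Consistent Objective Functions for Robust Estimation in Multivariate Normal Mixture Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust procedures for multivariate normal mixtures commonly maximize a function of the Mahalanobis distances from an observation to the components, minus a correction term. The pseudo β-likelihood is one example. We ask which objective functions of this kind are Fisher consistent. If the dispersion matrices are not all proportional, each of them must come from a Bregman divergence of the full mixture density. If, moreover, the correction couples at most $q<k$ of the $k$ means at a time, the objective is a combination of β-likelihoods with integer $\beta<q$. Thus no nonconstant bounded objective with a componentwise correction is Fisher consistent. For fixed $q$, the consistent bounded objectives have an efficiency at well separated mixtures that is exponentially small in the dimension. We also show that unbiased reweighting algorithms must use posterior probabilities. No smoothness is assumed, so hard assignments are covered.

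## 1 Introduction

Normal mixtures are the standard model for multivariate data from a heterogeneous population. With $k\ge2$ components in dimension $p$, the density is

$$f_\mu(x)=\sum_{j=1}^k\pi_j\,\phi_p(x,\mu_j,\Sigma_j),\qquad \mu=(\mu_1,\dots,\mu_k),\tag{1}$$

where $\phi_p(\cdot,\mu_j,\Sigma_j)$ is the normal density with mean $\mu_j$ and positive definite dispersion matrix $\Sigma_j$. The weights $\pi_j>0$ add up to one.

Maximum likelihood estimation in (1) is sensitive to outliers. Fujisawa and Eguchi (2006) [9] used instead the β-likelihood, which comes from the density power divergence of Basu et al. (1998) [1]. It is robust, consistent and nearly efficient for small $\beta$. However, it contains the integral $\int f_\mu^{1+\beta}$, which couples all the components and is hard to evaluate when $p$ is large.

Many proposals need no such integral. They include $t$ mixtures (Peel and McLachlan (2000) [16]), the improper likelihood (Coretto and Hennig (2017) [8]) and the pseudo β-likelihood of Chakraborty et al. (2022) [6], which applies the divergence to each component separately. Chakraborty et al. (2022) [7] proved that their estimator converges to the maximizer of its population objective, when that maximizer is unique.

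Such a maximizer need not be the true parameter. This is known for particular objectives, such as the classification likelihood (Bryant and Williamson (1978) [4]) and likelihoods with a misspecified variance (Serov et al. (2026) [18]). These results leave open whether a better choice of loss, assignment rule or consistency factor could remove the bias. The known characterizations of consistent objectives (Bernardo (1979) [2], Jana and Basu (2019) [14]; see also Gneiting and Raftery (2007) [11]) do not decide this. They start from objectives that are already functions of the model density, which the pseudo β-likelihood is not.

This article answers the question for all objectives built from Mahalanobis distances, under a mild growth condition. We show that consistency on the finite-dimensional family (1) forces the objective to depend on the observation only through $f_\mu(x)$, and determines the integral term. For componentwise objectives only the log-likelihood remains. The exact exceptions to this last statement are $p=1$, and $k=2$ with proportional dispersion matrices. The main tool is an injectivity theorem for a transform of Radon type. Its proof uses the microlocal Holmgren theorem, an approach to Radon transforms due to Boman and Quinto (1987) [3].

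Section 2 describes the class of objectives. Section 3 contains the main results and their proofs. Section 4 shows that the conditions on the dispersion matrices are sharp and treats the pseudo β-likelihood. Section 5 concludes, and the Appendix contains four lemmas.

## 2 Distance Based Objective Functions

We fix the weights and the dispersion matrices. For $y=(y_1,\dots,y_k)\in(\mathbb R^p)^k$ put

$$d_j=y_j'\Sigma_j^{-1}y_j,\qquad s_j=\pi_j\phi_p(y_j,0,\Sigma_j),\qquad S=s_1+\dots+s_k .$$

We call $y_j$ the $j$-th block of $y$. We write $x-\mu$ for $(x-\mu_1,\dots,x-\mu_k)$, so that $f_\mu(x)=S(x-\mu)$.

A *distance criterion* is a function

$$m(x,\mu)=g(x-\mu)-C(\mu),\qquad g(y)=G(d_1,\dots,d_k).\tag{2}$$

Both $G$ and $C$ may depend on the weights and dispersion matrices in any way. The estimator maximizes $\sum_i m(X_i,\mu)$.

The criterion is *bounded* if $G$ is bounded. It has *order* $q$ if $C$ is a sum of locally bounded Borel functions, each depending on at most $q$ of the means. Order one includes $C=0$. It covers the mixture and classification likelihoods, $k$-means (when $\Sigma_j=I$), the $t$ mixture likelihood, the improper likelihood with a fixed noise level, and the pseudo β-likelihood.

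Let $M(\nu,\mu)=\int m(x,\nu)f_\mu(x)\,dx$. We call $m$ *Fisher consistent* if, for almost every $\mu$,

$$M(\nu,\mu)\le M(\mu,\mu)\quad\text{for all }\nu.\tag{3}$$

We do not require a unique maximizer. Under a uniform law of large numbers and continuity of $M$, the estimator can converge to $\mu$ only if (3) holds.

Fixing the weights and dispersion matrices only strengthens our necessary conditions. Indeed, a criterion that is Fisher consistent for the full parameter, with or without eigenvalue constraints, satisfies (3) at each admissible choice of them.

For a function $h$ on $(0,S(0)]$, the *Bregman criterion* is

$$m_h(x,\mu)=h(f_\mu(x))-\int B_h(f_\mu(z))\,dz,\qquad B_h(t)=t\,h(t)-\int_0^th(u)\,du.\tag{4}$$

The choices $h(t)=t^\beta/\beta$ and $h(t)=1+\log t$ give the β-likelihoods

$$\ell_\beta(x,\mu)=\frac{f_\mu^\beta(x)}{\beta}-\frac1{1+\beta}\int f_\mu^{1+\beta},\qquad \ell_0(x,\mu)=\log f_\mu(x).$$

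For integer $\beta$, expanding the power shows that $\ell_\beta$ has order $\beta+1$. The case $\beta=1$ is the integrated squared error criterion (Scott (2001) [17]).

## 3 Theoretical Results

All criteria are taken to satisfy the following condition, which makes $M$ finite. It holds for every criterion named above.

**Assumption 1.** The functions $G$ and $C$ are Borel, $C$ is locally bounded, and $|G(d)|\le K\exp(\kappa\min_jd_j)$ for some $K<\infty$ and $0\le\kappa<1/2$.

Derivatives are understood in the sense of distributions, and identities between functions hold almost everywhere. The letter $K$ denotes a constant that may change. We write $\nabla_l$ and $\operatorname{div}_l$ for the gradient and divergence in block $l$. For $T\subset\{1,\dots,k\}$, the symbol $\nabla_T$ stands for all derivatives with exactly one differentiation in each block of $T$.

Let $\mathcal O$ be the compact group of maps $y\mapsto(Q_1y_1,\dots,Q_ky_k)$ with $Q_l\Sigma_lQ_l'=\Sigma_l$. A distribution is *radial* if it is invariant under $\mathcal O$. A vector field is *$j$-equivariant* if replacing $y_j$ by $Q_jy_j$ multiplies it by $Q_j$. For instance, $g$ is radial and $\Sigma_j\nabla_jg$ is $j$-equivariant.

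Let $\mathcal E$ consist of the finite sums of derivatives of Borel functions $v$ satisfying

$$|v(y)|\le K\exp\big(-\gamma\min_l|y_l|^2\big)\quad\text{for some }\gamma>0.\tag{5}$$

Let $\mathcal E^\infty$ consist of the smooth functions whose derivatives of all orders satisfy (5). For $v$ as in (5), the transform

$$Rv(\mu)=\int_{\mathbb R^p}v(x-\mu)\,dx$$

is a bounded function. We extend it to $\mathcal E$ by $R\,\partial^\alpha v=(-\partial)^\alpha Rv$. If $w\in\mathcal E$ and $\omega$ is an even test function, then $w*\omega\in\mathcal E^\infty$ and $R(w*\omega)=(Rw)*\omega$. In particular, the extension is well defined.

We call $T$ *rigid* in either of two cases:

- $p\ge2$ and $|T|\ge3$;
- $T=\{j,l\}$, and $\Sigma_j$ is not a scalar multiple of $\Sigma_l$.

A superset of a rigid set is rigid.

**Theorem 3.1 (Injectivity).** *Let $T$ be rigid and let $w\in\mathcal E$ be radial. If $\nabla_TRw=0$, then $\nabla_Tw=0$.*

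*Proof.* After convolution with a radial approximate identity, we may assume $w\in\mathcal E^\infty$. Put

$$v=\prod_{l\in T}(\nabla_l'\Sigma_l\nabla_l)\,w,\qquad Z_T=\bigcup_{l\in T}\{\xi:\xi_l=0\}.$$

Then $v\in\mathcal E^\infty$ is radial and $Rv=0$. It suffices to show that the Fourier transform $\hat v$ is supported in $Z_T$. The same then holds for $\hat w$, and Lemma A.3(a) gives the result.

Steps 1 to 3 treat the case $T=\{1,\dots,k\}$. Write

$$\|\xi_l\|_l=(\xi_l'\Sigma_l\xi_l)^{1/2},\qquad r(\xi)=(\|\xi_1\|_1,\dots,\|\xi_k\|_k).$$

The distribution $\hat v$ is invariant under the maps $\xi_l\mapsto Q_l'\xi_l$, whose orbits are the fibres of $r$. We must show that the relatively closed set

$$\Omega=r(\operatorname{supp}\hat v)\cap(0,\infty)^k$$

is empty.

*Step 1: points excluded by $Rv=0$.* Let $N=\{\xi:\sum_l\xi_l=0\}$. Call $\xi\in N$ *regular* if its blocks are nonzero and the vectors $\Sigma_l\xi_l$ are not all parallel. At such a point $r|_N$ is a submersion, because a linear relation between its differentials would make $c_l\Sigma_l\xi_l$ the same vector for all $l$. We claim that

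$$r(\xi^0)\notin\Omega\quad\text{for every regular }\xi^0.\tag{6}$$

Let $\chi\in C_c^\infty(N)$. The Fourier transform of the measure $\chi\,d\xi$ on $N$ is unchanged when one vector is added to all blocks of $y$. It decreases rapidly in the orthogonal directions. Since $Rv=0$ and $R|v|$ is bounded, Fubini's theorem shows that its integral against $v$ is zero. Since $v$ is radial, this remains true after the measure is averaged over the group.

Now let $\Psi$ be an invariant test function supported close to the fibre of $\xi^0$. The image of $\Psi\,d\xi$ under $r$ has a smooth density supported near $r(\xi^0)$. By the submersion property, it is also the image of some $\chi\,d\xi$. An invariant measure is determined by its image under $r$, so $\Psi\,d\xi$ is the group average of $\chi\,d\xi$. Hence $\langle\hat v,\Psi\rangle=0$. As $\hat v$ is invariant, (6) follows.

*Step 2: propagation.* Fix $j$. For $l\ne j$, choose vectors $e_l$ with $\|e_l\|_l=1$, lying in a common open half-space whose boundary contains the origin. If $k\ge3$, require that the $\Sigma_le_l$ are not all parallel. If $k=2$, require that $\Sigma_le_l$ and $\Sigma_je_l$ are not parallel. We claim that

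$$r_j<\rho(r):=\Big\|\sum_{l\ne j}r_le_l\Big\|_j\quad\text{for all }r\in\Omega.\tag{7}$$

The half-space condition gives $\rho(r)\ge c\sum_{l\ne j}r_l$ with $c>0$. The point with $\xi_l=r_le_l$ for $l\neq j$ and $\xi_j=-\sum_{l\ne j}r_le_l$ is therefore regular. By (6), $\Omega$ misses the surface $r_j=\rho(r)$. So $\Omega'=\Omega\cap\{r_j\ge\rho(r)\}$ is both open and closed in $\Omega$.

Suppose that $b\in\Omega'$, and maximize

$$P(r)=(2b_j-r_j)\prod_{l\ne j}(r_l-b_l/2)$$

over the part of $\Omega'$ where every factor is nonnegative. The lower bound on $\rho$ makes this part a compact subset of $(0,\infty)^k$. Since $P(b)>0$, all factors are positive at the maximizer. Thus $P$ has a local maximum on $\Omega$ at which none of its partial derivatives vanishes.

Consequently $P\circ r$ has a local maximum on $\operatorname{supp}\hat v$ at a point $\xi^*$ where every block of its gradient is nonzero. A small open ball touching $\xi^*$, with centre in the direction of this gradient, misses the support. Lemma A.2 gives $\xi^*\notin\operatorname{supp}\hat v$, a contradiction. This proves (7).

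*Step 3: $\Omega$ is empty.* Suppose that $r\in\Omega$. For $e\ne0$ put $t_l(e)=r_l/\|e\|_l$.

If $k=2$, choose $e$ such that $\Sigma_1e$ and $\Sigma_2e$ are not parallel. Then (7) gives both $t_1<t_2$ and $t_2<t_1$, which is impossible.

Let $k\ge3$. Since $p\ge2$, any vectors $\pm e/\|e\|_l$ lie on the boundary of a common half-space. They are therefore limits of families allowed in Step 2, and

$$t_j\le\Big|\sum_{l\ne j}\pm t_l\Big|\quad\text{for every $j$ and every choice of signs.}$$

Relabel so that $t_1\ge\dots\ge t_k>0$. Then

$$t_1\le t_2-t_3+t_4-\cdots\le t_2.$$

This forces $k$ to be even, with $t_1=t_2$, $t_3=t_4$, and so on. Hence, for each $e$, the indices split into pairs with equal values of $t_l(e)$.

There are finitely many pairings, so two non-parallel vectors $e,\tilde e$ share one. Label it $\{1,2\},\{3,4\},\dots$, and choose $e^*\in\{e,\tilde e\}$ such that $\Sigma_3e^*$ is not parallel to $\Sigma_1e$. Put $\xi_1=-\xi_2=t_1(e)e$, and put $\xi_l=-\xi_{l+1}=t_l(e^*)e^*$ for odd $l\ge3$. This point is regular and $r(\xi)=r$, contrary to (6).

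*Step 4: general $T$.* Consider representations $v=\sum_Av_A$, where $v_A$ depends only on the blocks in $A$, and is radial and of class $\mathcal E^\infty$ in those blocks. The single term $v$ is such a representation.

Let $A$ be a largest rigid set with $v_A\ne0$. No other nonzero term involves all blocks of $A$, so $\nabla_ARv_A=\nabla_ARv=0$. The case already proved, applied to the blocks in $A$, gives $\nabla_Av_A=0$. Integrating once in each block, we get for every $z$

$$v_A(y)=\sum_{\emptyset\ne A'\subset A}(-1)^{|A'|+1}\,v_A(y_{A\setminus A'},z_{A'}).$$

Let all blocks of $z$ tend to infinity. By (5) and the Arzelà–Ascoli theorem, each term converges along a subsequence to a radial function of class $\mathcal E^\infty$ in the blocks $A\setminus A'$. The limit is zero when $A'=A$. So $v_A$ can be replaced by terms with smaller index sets.

After finitely many replacements no rigid index set remains, and hence none contains $T$. Thus $\nabla_Tv=0$, and $\hat v$ is supported in $Z_T$. ∎

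We now return to criteria. Under Assumption 1, both $Sg$ and $g\nabla s_j$ satisfy (5). Hence $S\nabla_jg=\nabla_j(Sg)-g\nabla s_j$ has entries in $\mathcal E$. By Lemma A.1, Fisher consistency implies

$$R(S\nabla_jg)=-\nabla_jC,\qquad j=1,\dots,k.\tag{8}$$

Where all blocks are nonzero, we may regard $g$ as a locally bounded function of $(s_1,\dots,s_k)$ on the box $\prod_l(0,s_l(0))$. With $D_l=\partial/\partial s_l$, we have $\nabla_lg=(D_lg)\nabla s_l$ there.

**Theorem 3.2 (Characterization).** *Suppose that $\Sigma_1,\dots,\Sigma_k$ are not all proportional. Then every Fisher consistent distance criterion is a Bregman criterion $m_h$. Conversely, $m_h$ is Fisher consistent whenever $h$ is nondecreasing.*

*Proof.* Let $\Sigma_j$ and $\Sigma_l$ be non-proportional. Differentiate (8) in $\mu_l$, and subtract the corresponding identity with $j$ and $l$ exchanged. The correction $C$ cancels, and we obtain $RU=0$ for the matrix field

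$$U=\Sigma_j\big\{\nabla_jg\,(\nabla s_l)'-\nabla s_j\,(\nabla_lg)'\big\}\Sigma_l .$$

Its entries lie in $\mathcal E$, and the group $\mathcal O$ transforms it into $Q_jUQ_l'$. Thus $w=\operatorname{div}_j\operatorname{div}_lU$ is radial and $Rw=0$. Theorem 3.1 gives $\nabla_j\nabla_lw=0$.

Apply Lemma A.3(b) in block $j$ to each first derivative in $y_l$ of $\operatorname{div}_lU$. This gives $\nabla_l\operatorname{div}_lU=0$. Applying the lemma again in block $l$, to the rows of $U$, gives $U=0$. Where all blocks are nonzero,

$$U=(D_jg-D_lg)\,\Sigma_j\nabla s_j(\nabla s_l)'\Sigma_l ,$$

so $D_jg=D_lg$.

If $\Sigma_j$ and $\Sigma_l$ are proportional, some $\Sigma_i$ is proportional to neither, and $D_jg=D_ig=D_lg$. Hence all the $D_jg$ coincide. The box is convex, so $g=h(S)$ for a function $h$.

Assumption 1 gives $|h(t)|\le Kt^{-2\kappa}$, so $B_h(S)$ satisfies (5). Moreover, $S\nabla_jg=\nabla_jB_h(S)$. By (8), $C-RB_h(S)$ is constant. Adding a constant to $h$ leaves $B_h$ unchanged, so we may take $m=m_h$.

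For the converse, the function $H(t)=\int_0^th$ is convex, and

$$M(\mu,\mu)-M(\nu,\mu)=\int\big\{H(f_\mu)-H(f_\nu)-h(f_\nu)(f_\mu-f_\nu)\big\}\ge0.\qquad∎$$

The next result determines when the integral in (4) can be split into smaller pieces.

**Theorem 3.3 (Criteria of Low Order).** *Suppose that $\Sigma_1,\dots,\Sigma_k$ are not all proportional, and let $1\le q<k$. Every Fisher consistent distance criterion of order $q$ has the form*

$$m=b+a_0\ell_0+a_1\ell_1+\dots+a_{q-1}\ell_{q-1}$$

*with constant coefficients. If it is bounded, then $a_0=0$.*

*Proof.* By the preceding proof, $C=RB_h(S)$ up to a constant. There is a rigid set $T$ with $|T|=q+1$, and $\nabla_TC=0$. Theorem 3.1 gives $\nabla_TB_h(S)=0$, so $B_h^{(q+1)}=0$ on $(0,S(0))$.

Since $|B_h(t)|\le Kt^{1-2\kappa}$, the function $B_h$ is a polynomial of degree at most $q$ without constant term. The identity $B_h'=th'$ now shows that $h$ is $a_0\log t$ plus a polynomial of degree at most $q-1$. ∎

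For order one we can also treat proportional dispersion matrices, including a common one.

**Theorem 3.4 (Uniqueness of the Likelihood).** *Let $p\ge2$. If $k=2$, suppose that $\Sigma_1$ and $\Sigma_2$ are not proportional. Then every Fisher consistent distance criterion of order one equals $a\log f_\mu(x)+b$ with $a\ge0$. In particular, a bounded one is constant.*

*Proof.* The sign of $a$ follows from (3) and the positivity of the Kullback–Leibler divergence. For the form of $m$, Theorem 3.3 covers $k=2$, so let $k\ge3$.

Put $u=\Sigma_jS\nabla_jg$. Then $\operatorname{div}_ju$ is radial, and by (8) its transform depends only on $\mu_j$. For distinct $i,j,l$, Theorem 3.1 gives $\nabla_i\nabla_j\nabla_l\operatorname{div}_ju=0$. Lemma A.3(b) then gives $\nabla_i\nabla_lu=0$, that is,

$$S\,D_iD_jD_lg+D_iD_jg+D_jD_lg=0.\tag{9}$$

Exchanging $i$ and $j$ shows that $D_jD_lg=D_iD_lg$. So all mixed second derivatives equal one distribution $E$. Equation (9) becomes $D_j(S^2E)=0$ for all $j$, whence $E=-aS^{-2}$ for a constant $a$. All mixed second derivatives of $g-a\log S$ therefore vanish, and

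$$g=a\log S+\sum_jg_j(y_j).$$

Holding the other blocks fixed in Assumption 1 shows that each $g_j$ is bounded. Since $R(S\nabla_j\log S)=R(\nabla s_j)=0$, equation (8) reads

$$\sum_l\nabla(s_l*g_j)(\mu_l-\mu_j)=-\nabla_jC .$$

The right side depends only on $\mu_j$. Varying one $\mu_l$ with $l\ne j$ shows that $s_l*g_j$ is affine. Being bounded, it is constant. The Fourier transform of $s_l$ has no zeros, so $g_j$ is constant. Then $\nabla_jC=0$ for every $j$. ∎

Thus a nonconstant bounded consistent criterion must couple the means. We next measure the cost of coupling only a few of them.

For a smooth criterion put $\psi=\nabla_\mu m$ and $\dot\ell=\nabla_\mu\log f_\mu$. With expectations under $f_\mu$, let

$$J=E\psi\dot\ell',\qquad V=E\psi\psi',\qquad \mathcal I=E\dot\ell\dot\ell'.$$

The usual asymptotic covariance is $J^{-1}VJ^{-1}$. The efficiencies relative to maximum likelihood are the eigenvalues of $\mathcal I^{-1}JV^{-1}J$. Let $\operatorname{Eff}(\mu)$ be the largest of them.

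**Theorem 3.5 (Efficiency).** *In the setting of Theorem 3.3, let $m$ be bounded and nonconstant, and take its smooth version given there. Put $\alpha=1+p/2$. As $\min_{j\ne l}|\mu_j-\mu_l|\to\infty$,*

$$\lim\operatorname{Eff}(\mu)\le5\,q^6\sqrt\alpha\,(3/4)^{\alpha}.$$

*For $q=2$ the limit is exactly $(3/4)^\alpha$.*

*Proof.* By Theorem 3.3, $q\ge2$ and $P(t)=th'(t)$ is a nonzero polynomial of degree less than $q$ with $P(0)=0$. Differentiating (4) gives

$$\psi=P(f_\mu)\dot\ell-E[P(f_\mu)\dot\ell].$$

The $l$-th block of $\dot\ell$ is $(s_l/S)\Sigma_l^{-1}y_l$, evaluated at $y=x-\mu$. Consider an observation from component $j$, with $y_j$ fixed. As the means separate, $f_\mu\to s_j$, the $j$-th block of $\dot\ell$ tends to $\Sigma_j^{-1}y_j$, and the other blocks tend to zero. Since $s_l/S\le\min\{1,Ke^{(d_j-d_l)/2}\}$, we have $|\dot\ell|\le K(1+\sqrt{d_j})$. Dominated convergence therefore applies.

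By symmetry, $E[P(f_\mu)\dot\ell]\to0$. Put $Y=\exp(-\chi^2_{p+2}/2)$ and $P_j(t)=P(s_j(0)t)$. Using $E[\chi_p^2\varphi(\chi_p^2)]=pE\varphi(\chi^2_{p+2})$, we find that $\mathcal I$, $J$ and $V$ converge to block diagonal matrices with respective blocks

$$\pi_j\Sigma_j^{-1},\qquad \pi_jE[P_j(Y)]\,\Sigma_j^{-1},\qquad \pi_jE[P_j^2(Y)]\,\Sigma_j^{-1}.$$

Hence $\operatorname{Eff}(\mu)\to\max_j\{EP_j(Y)\}^2/EP_j^2(Y)$, and Lemma A.4 gives the bound. For $q=2$ the polynomial is linear, and $EY^t=(1+t)^{-\alpha}$ gives the exact value. ∎

One may also give up the objective function and solve reweighted mean equations. Campbell (1984) [5], González et al. (2021) [12] and Sugasawa and Kobayashi (2022) [20] multiply the posterior probability $s_j/S$ by a function of $d_j$, which gives unbiased equations. The last theorem of this section shows that there is no other choice.

**Theorem 3.6 (Posterior Weights).** *Suppose that $\Sigma_j$ is proportional to no other $\Sigma_l$. Let $W$ be Borel, with $\sqrt{d_j}\,|W(d)|\le K\exp(\kappa\min_ld_l)$ for some $\kappa<1/2$. Then*

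$$\int W\big(d(x-\mu)\big)\,(x-\mu_j)\,f_\mu(x)\,dx=0\quad\text{for almost every }\mu$$

*if and only if $W=(s_j/S)\,W_0(d_j)$ for some function $W_0$.*

*Proof.* The field $u=SWy_j$ satisfies (5) and is $j$-equivariant, and $\operatorname{div}_ju$ is radial. The displayed condition says that $Ru=0$. For each $l\ne j$, Theorem 3.1 gives $\nabla_j\nabla_l\operatorname{div}_ju=0$, and Lemma A.3(b) gives $\nabla_lu=0$. So $SW$ depends only on $d_j$, as claimed. Conversely, $s_jW_0(d_j)y_j$ is an integrable odd function of $y_j$. ∎

## 4 Examples

### 4.1 Univariate Case

Theorem 3.4 excludes univariate mixtures and two components with proportional dispersion matrices. A single construction shows that both exclusions are necessary.

**Theorem 4.1 (Sharpness).** *Let $p=1$, or let $k=2$ with $\Sigma_1$ and $\Sigma_2$ proportional. There is a nonzero radial test function $v$ such that $\log f_\mu(x)+v(x-\mu)$ is Fisher consistent.*

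*Proof.* After a linear change of variables, each $\Sigma_l$ is a multiple of the identity. Radial functions are then functions of $t_l=|y_l|$. In the two cases put, respectively,

$$L=\prod_{\epsilon\in\{-1,1\}^k}\sum_l\epsilon_l\frac{\partial}{\partial y_l},\qquad L=(\nabla_1+\nabla_2)'(\nabla_1-\nabla_2).$$

Each operator contains a derivative along the direction of integration in $R$, so $RL\varphi=0$ for every test function $\varphi$. Each commutes with $\mathcal O$, and acts on radial functions as a nonzero differential operator in $t\in(0,\infty)^k$.

We use Ore's common multiple argument. Consider differential operators in $t$ whose coefficients, written on the right, lie in the field of quotients of real analytic functions on $(0,\infty)^k$. The equations

$$s_1^{-1}L^2P_1=\dots=s_k^{-1}L^2P_k$$

are linear over this field. For operators $P_l$ of order at most $n$, they have $k\binom{n+k}{k}$ unknowns. They impose at most $(k-1)\binom{n+n_0+k}{k}$ conditions, where $n_0$ is the order of $L^2$. So there is a nonzero solution for large $n$. The common value $P$ is nonzero, because principal symbols multiply.

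Choose a small closed ball on which all coefficients are analytic and the $t_l$ are distinct. Take a test function $\chi$ supported there with $v=P\chi\ne0$. Then $s_lv=L^2\varphi_l$, where $\varphi_l=P_l\chi$. For each coordinate $z$ of $y$, the commutator $[z,L]$ has constant coefficients, so $zL^2\varphi_l=L(zL+[z,L])\varphi_l$. It follows that

$$R(s_lv)=0,\qquad R(y_ls_lv)=0.$$

Therefore $A(\nu,\mu)=\int v(x-\nu)f_\mu(x)\,dx$ and its gradient in $\mu$ vanish at $\mu=\nu$. Both $A$ and its second derivatives in $\mu$ are bounded. Hence

$$|A(\nu,\mu)|\le K\delta^2,\qquad \delta=\min\{1,\min_\sigma|\sigma\mu-\nu|\},$$

where $\sigma$ ranges over the relabellings that preserve the weights and dispersion matrices.

Moreover, $A(\nu,\cdot)=0$ unless $\nu$ lies, up to a common translation, in a compact set of configurations with distinct means. For such $\nu$ we have $\|f_\mu-f_\nu\|_1\ge c\delta$ with $c>0$. To see this, suppose that the ratio tends to zero along a sequence. Tightness and identifiability (Yakowitz and Spragins (1968) [21]) give a subsequence along which $\mu$ and $\nu$ have a common limit, after translation and relabelling. Dividing $f_\mu-f_\nu$ by $|\mu-\nu|$ then gives a linear relation between the first derivatives of distinct normal densities, which is impossible.

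By Pinsker's inequality, $\varepsilon|A(\nu,\mu)|\le\int f_\mu\log(f_\mu/f_\nu)$ for all $\mu,\nu$ if $\varepsilon$ is small. Since $A(\mu,\mu)=0$, the function $\varepsilon v$ has the required property. ∎

### 4.2 Multivariate Case

*The pseudo β-likelihood.* The criterion of [6, 7] is

$$\sum_jZ_j\Big\{\log\pi_j+\frac1\beta\phi_p^\beta(x,\mu_j,\Sigma_j)-\frac1{1+\beta}\int\phi_p^{1+\beta}(z,\mu_j,\Sigma_j)\,dz\Big\},$$

where $Z_j$ is the indicator of $s_j=\max_ls_l$. It is a bounded nonconstant distance criterion with $C=0$.

Under the conditions of Theorem 3.4, and for every $\beta>0$, the true parameter therefore fails to maximize the population objective on a non-null set of means. The same holds after any change of the loss, the assignment rule or the consistency factors, as long as the result is a nonconstant bounded distance criterion of order one.

The algorithm of [6] uses the weights $Z_je^{-\beta d_j/2}$ in its mean equations. Under the condition of Theorem 3.6 these equations are biased. Replacing $Z_j$ by $s_j/S$ makes them unbiased.

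*Pairwise corrections.* Let $k\ge3$, with dispersion matrices not all proportional. By Theorem 3.3, the only bounded consistent criterion of order two is $\ell_1$, up to an affine transformation. Its limiting efficiency is $0.37$ for $p=5$ and $0.04$ for $p=20$. For general $\beta$, the calculation in Theorem 3.5 gives $\{(1+2\beta)/(1+\beta)^2\}^{1+p/2}$. At $\beta=0.1$ the two values are $0.97$ and $0.91$. By Theorem 3.3, this criterion has no representation of order less than $k$.

*Proportional dispersion matrices.* The hypothesis of Theorem 3.2 is also necessary. If all the $\Sigma_j$ are proportional, the Gaussian kernel score (see [11])

$$\sum_j\pi_j\phi_p(x,\mu_j,\Sigma_j+\Sigma_1)-\frac12\sum_{j,l}\pi_j\pi_l\,\phi_p(\mu_j,\mu_l,\Sigma_j+\Sigma_l+\Sigma_1)$$

is a distance criterion. It is Fisher consistent because the kernel $\phi_p(x,z,\Sigma_1)$ is positive definite. Here $g=\sum_jc_js_j^{\gamma_j}$ with $c_j>0$ and $0<\gamma_j<1$, which is not a function of $S$.

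## 5 Concluding Remarks

For mixtures whose dispersion matrices are not all proportional, the integral term of a divergence criterion cannot be avoided within the class (2). Componentwise corrections leave only the likelihood. Bounded criteria of a fixed order $q<k$ lose efficiency exponentially in the dimension at well separated mixtures.

The order describes the structure of a correction and is not a lower bound on computing time. For example, the integral can be handled by stochastic approximation (Okuno (2024) [15]). Trimming at a data-dependent threshold (García-Escudero et al. (2008) [10]) lies outside the class (2). Two questions remain open: how small the bias of a bounded criterion of order one can be, and whether a nonconstant one can be exactly consistent in the cases of Theorem 4.1.

## Appendix A: Required Lemmas

**Lemma A.1.** *A Fisher consistent distance criterion satisfies (8).*

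*Proof.* Put $\Phi(\nu)=M(\nu,\nu)=R(Sg)(\nu)-C(\nu)$. By Assumption 1, the function $z\mapsto M(\nu,\nu+z)$ is smooth. Its second derivatives are bounded for $|z|\le1$, uniformly in $\nu$. Its gradient $a(\nu)$ at $z=0$ has blocks $-R(g\nabla s_j)(\nu)$.

For each fixed $z$ with $|z|\le1$ and almost every $\nu$, (3) gives

$$\Phi(\nu+z)\ge M(\nu,\nu+z)\ge\Phi(\nu)+z'a(\nu)-K|z|^2 .$$

Integrate against a nonnegative test function, divide by $|z|$, and let $z\to0$ along a direction and along its opposite. This gives $\nabla\Phi=a$ as distributions. Since $\nabla_jR(Sg)=-R\nabla_j(Sg)$, this is (8). ∎

The next lemma is a case of the microlocal Holmgren theorem (Hörmander (1990) [13], Section 8.5). We give a direct proof by the method of Sjöstrand (1982) [19].

**Lemma A.2.** *Let $v$ satisfy (5), and let $n$ be a unit vector with all blocks nonzero. If $\operatorname{supp}\hat v$ misses the open ball with centre $\xi^*+an$ and radius $a>0$, then $\xi^*\notin\operatorname{supp}\hat v$.*

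*Proof.* Multiplying $v$ by a character, we may take $\xi^*=0$. Let $F=\operatorname{supp}\hat v$, which we may assume nonempty. Define the entire function

$$\Psi_\lambda(\zeta)=\int v(y)e^{-|y|^2/(2\lambda)-i\zeta'y}\,dy=\Big(\frac\lambda{2\pi}\Big)^{pk/2}\big\langle\hat v,\,e^{-\lambda(\zeta-\cdot)'(\zeta-\cdot)/2}\big\rangle .$$

As $\lambda\to\infty$, its restriction to real arguments converges to $\hat v$ as a distribution. Uniformly for $\zeta=\xi+i\eta$ in bounded sets,

$$\lambda^{-1}\log|\Psi_\lambda(\zeta)|\le\tfrac12\big\{|\eta|^2-\operatorname{dist}(\xi,F)^2\big\}+o(1),\tag{10}$$

$$\lambda^{-1}\log|\Psi_\lambda(\zeta)|\le\tfrac12\big\{|\eta|^2-\min_l|\eta_l|^2\big\}+o(1).\tag{11}$$

For (10), use the second expression for $\Psi_\lambda$. Insert a cutoff with bounded derivatives that equals one near $F$ and is supported within an arbitrarily small distance of $F$. Since $\hat v$ is tempered, only finitely many derivatives enter, and they contribute powers of $\lambda$. For (11), insert $|v|\le K\sum_le^{-\gamma|y_l|^2}$ in the first expression and evaluate the Gaussian integrals.

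For real $\xi$ and $z=\sigma+i\tau$, consider the subharmonic function

$$\varphi(z)=\lambda^{-1}\log|\Psi_\lambda(\xi+zn)|+\tfrac12(\sigma^2-\tau^2)$$

on the rectangle $-\delta\le\sigma\le a$, $|\tau|\le b$. Here $0<\delta\le a$, and $b>0$ is defined by $b^2\min_l|n_l|^2=a^2+2$.

For $0\le\sigma\le a$ we have $\operatorname{dist}(\xi+\sigma n,F)\ge\sigma-|\xi|$. Given $\varepsilon>0$, take $|\xi|$ small and $\lambda$ large. Then (10) gives $\varphi\le\delta^2/2+\varepsilon$ on the rectangle, and (11) gives $\varphi\le\varepsilon-1$ on its horizontal sides. With $\theta=\pi/(a+\delta)$, the maximum principle yields

$$\varphi(z)\le\frac{\delta^2}2+\varepsilon-\sin\{\theta(\sigma+\delta)\}\frac{\cosh\theta\tau}{\cosh\theta b},$$

because the right side is harmonic and dominates $\varphi$ on the boundary.

At $z=0$ the subtracted term is at least a positive constant times $\delta$. Choose $\delta$ small, and then $\varepsilon$ small. We obtain $\varphi(0)\le-c<0$ for all small $|\xi|$ and all large $\lambda$. So $\Psi_\lambda\to0$ uniformly on a real neighbourhood of the origin, and $\hat v$ vanishes there. ∎

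**Lemma A.3.**

*(a) If $w\in\mathcal E^\infty$ and $\operatorname{supp}\hat w\subset Z_T$, then $\nabla_Tw=0$.*

*(b) If $u$ is a $j$-equivariant field with entries in $\mathcal E$ and $\nabla_j\operatorname{div}_ju=0$, then $u=0$.*

*Proof.* (a) The tempered distribution $\hat w$ has some finite order $n$. It annihilates every test function whose derivatives up to order $n$ vanish on its support ([13], Theorem 2.3.3). Hence $\prod_{l\in T}\xi_l^{\alpha_l}\,\hat w=0$ whenever all $|\alpha_l|=n+1$. Equivalently, $\prod_{l\in T}\partial_{y_l}^{\alpha_l}w=0$.

A bounded function whose derivatives of order $n+1$ in one block all vanish is a bounded polynomial in that block, so it is constant in that block. All derivatives of $w$ are bounded. We may therefore reduce the order to one in each block in turn.

(b) By convolution with radial test functions, we may assume that $u$ is smooth and bounded. Fix the blocks other than $y_j$. Equivariance gives $u=\varphi(d_j)y_j$ for $y_j\ne0$, and the divergence is a constant $c$. The divergence theorem on the ellipsoids $\{d_j\le t\}$ gives $\varphi=c/p$. Boundedness forces $c=0$. ∎

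**Lemma A.4.** *Let $-\log Y$ have the gamma distribution with shape $\alpha\ge1$ and unit scale. Let $q\ge2$, and let $P$ be a polynomial of degree less than $q$ with $P(0)=0$. Then*

$$\{EP(Y)\}^2\le5q^6\sqrt\alpha\,(3/4)^\alpha\,EP^2(Y).$$

*Proof.* Normalize so that $EP^2(Y)=1$. The density $\rho(t)=(\log(1/t))^{\alpha-1}/\Gamma(\alpha)$ of $Y$ is nonincreasing on $(0,1)$. Put $u=e^{-\alpha/3}$ and $A=\max_{[0,u]}|P|$. Expansion in Legendre polynomials gives

$$A^2\le\frac{q^2}u\int_0^uP^2\le\frac{q^2}{u\rho(u)}.$$

Markov's polynomial inequality gives $|P'|\le2q^2A/u$ on $[0,u]$, so $|P(t)|\le2q^2At/u$ there. Stirling's bound $\Gamma(\alpha)\le3\alpha^{\alpha-1/2}e^{-\alpha}$ gives $u^3\rho(u)\ge3^{-\alpha}\alpha^{-1/2}$. Since $EY=2^{-\alpha}$,

$$|E[P(Y);Y\le u]|\le\frac{2q^3\,2^{-\alpha}}{\{u^3\rho(u)\}^{1/2}}\le2q^3\alpha^{1/4}(3/4)^{\alpha/2}.$$

By the Cauchy–Schwarz inequality,

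$$|E[P(Y);Y>u]|^2\le\Pr(Y>u)\le u^{-2}EY^2=(e^{2/3}/3)^\alpha\le(3/4)^\alpha.$$

Add the two parts and use $(2q^3\alpha^{1/4}+1)^2\le5q^6\sqrt\alpha$. ∎
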